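# Global Dynamical Isometry Selects a Single Universality Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep orthogonal networks can be tuned so that the Jacobian at a given input has a limiting singular value distribution at infinite depth. We ask which limits are compatible with good conditioning at all inputs at once. We measure this by the *distortion*, the largest bi-Lipschitz constant on $\mathbb R^N$ of the maps from the input to the layers. For leaky ReLU and smoothed variants whose nonlinear part has size $\tau/\sqrt L\le 1/2$, a critical Haar orthogonal network of width $N$ and depth $L$ has distortion $e^{O(\tau+\tau^2)}$ with probability $1-O((1+\tau^2)e^{-N})$. These networks realize every law in the smooth universality class. Conversely, when width tends to infinity before depth, critical Haar orthogonal networks with convergent spectral variance and distortion $L^{o(1)}$ always have a limit in the smooth class. The threshold is sharp: for every $\eta>0$, a different limit is attained with distortion $O(L^\eta)$.

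## 1 INTRODUCTION

Very deep networks can train much faster when the singular values of their input-output Jacobian start near one, a property called dynamical isometry [1, 2]. Pennington, Schoenholz and Ganguli [3] found that suitably tuned orthogonal networks have limiting Jacobian spectra at infinite depth. They identified two universality classes, Bernoulli and smooth, and proposed searching for further well-conditioned ones. The underlying asymptotic freeness has since been proved in [4] for networks without biases. These results describe the Jacobian at one input, chosen independently of the weights.

Less is known about the worst input. Lipschitz bounds exist for Gaussian ReLU networks with scalar output [5, 6]. For zero biases they are sharp when the width exceeds the input dimension by a factor of order $L^6\log L$ [6]. They do not cover square networks or the smallest singular value. Activations within $O(L^{-1/2})$ of linear have been studied through their correlation maps on finitely many inputs [7, 8]. For these activations, the only earlier bound on the global bi-Lipschitz constant that we know is the product of the layer constants, $e^{\Theta(\sqrt L)}$.

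We show that this bound can be replaced by a constant independent of width and depth. Thus the smooth class admits dynamical isometry at all inputs simultaneously. We then show that, for wide networks, no other class does, even if the distortion may grow like $L^{o(1)}$. An explicit example shows that this allowance cannot be increased to any power of $L$. The three theorems are proved in the supplementary material (SM).

## 2 PRELIMINARIES

### 2.1 Problem Setup

Let $\phi:\mathbb R\to\mathbb R$ be Lipschitz, and consider
$$
x^l=\phi(h^l),\qquad h^l=\sigma_wO^lx^{l-1}+\sigma_b\gamma^l,\qquad l=1,\dots,L.
$$
The $O^l$ are Haar orthogonal $N\times N$ matrices and the $\gamma^l$ are standard Gaussian vectors, all independent. Write $F^l$ for the map $x^0\mapsto x^l$ and $J^l(x)$ for its Jacobian. The *distortion* $\mathcal K$ is the least $K\in[1,\infty]$ such that
$$
K^{-1}|x-y|\le|F^l(x)-F^l(y)|\le K|x-y|\qquad\text{for all }x,y\in\mathbb R^N,\ l\le L.
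$$
Including the intermediate layers ensures that backpropagation between any two layers has singular values in $[\mathcal K^{-2},\mathcal K^2]$. For wide networks we use
$$
K_\infty=\inf\{K:\limsup_{N\to\infty}\mathbb P(\mathcal K\le K)>0\}.
$$
The activation and the variances may depend on $L$. Throughout, $g$ is a standard Gaussian, and $c,C$ are positive absolute constants that may change from line to line.

### 2.2 Review of Signal Propagation

The network is *critical*, with fixed point $q^*>0$, if [3, 9]
$$
q^*=\sigma_w^2\,\mathbb E\phi(\sqrt{q^*}g)^2+\sigma_b^2,\qquad \mathbb ET=1,\qquad T:=\sigma_w^2\phi'(\sqrt{q^*}g)^2 .
$$
Our examples have the form $\phi(h)=h+\varepsilon\psi(h)$, with $\psi$ even and $\psi(0)=0$. They are critical with $q^*=1$ when
$$
\sigma_w^2=\frac1{1+\varepsilon^2\mathbb E\psi'(g)^2},\qquad \sigma_b^2=\sigma_w^2\varepsilon^2\big(\mathbb E\psi'(g)^2-\mathbb E\psi(g)^2\big).\tag{1}
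$$
The second expression is nonnegative by the Gaussian Poincaré inequality applied to $\operatorname{sign}(h)\psi(h)$.

### 2.3 Review of Free Probability

Put $M_T(w)=\mathbb E[T/(w-T)]$ and $S_T(z)=(1+z)/(zM_T^{-1}(z))$. Following [3], the *spectrum* $\rho_L$ of a critical network is the law with S-transform $S_T^L$. It has mean one and variance $L\operatorname{Var}T$. The *smooth class* consists of the laws with S-transform $e^{-\sigma_0^2z}$.

We need an elementary case of the limit theory for free multiplicative convolution; see [10] for the possible infinitely divisible laws. If $L\,\mathbb E(T-1)^k\to\nu_k$ for every $k\ge2$, then, coefficient by coefficient,
$$
S_T(z)^L\longrightarrow\exp\Big(-\sum_{k\ge2}\nu_kz^{k-1}\Big).\tag{2}
$$
To see this, set $\zeta=1/(w-1)$ and $e_k=\mathbb E(T-1)^k$. Then $M_T=\zeta+(1+\zeta)\sum_{k\ge2}e_k\zeta^k$. Inverting $M_T=z$ gives $\zeta=z-(1+z)\sum e_kz^k+O(L^{-2})$. Substituting this into $S_T=(1+z)\zeta/(z(1+\zeta))$ gives (2).

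The moments of $\rho_L$ therefore converge. If $|\nu_k|$ grows at most exponentially, so do the limiting moments, and $\rho_L$ converges weakly to a compactly supported law.

## 3 GLOBAL ISOMETRY IN THE SMOOTH CLASS

### 3.1 A Bound Independent of Width and Depth

**Theorem 1.** *Let $\psi$ be even and $C^2$, with $\psi(0)=0$ and $|\psi''(h)|\le(1+h^2)^{-3/2}$. Let $\phi(h)=h+\varepsilon\psi(h)$ with $0<\varepsilon\le1/2$. Suppose $1-\varepsilon^2\le\sigma_w^2\le1$ and $\sigma_b\le\varepsilon$, as holds for the critical values (1). Put $\tau=\varepsilon\sqrt L$. Then for all $N$ and $L$,*
$$
\mathbb P\big(\log\mathcal K\le C(\tau+\tau^2)\big)\ge1-C(1+\tau^2)e^{-N}.
$$
*The same holds for the leaky ReLU, $\psi(h)=|h|$, with $\sigma_b=0$.*

After a shift and a constant rescaling, the even parts of SiLU, GELU and softplus are admissible choices of $\psi$.

The proof uses the oddness of $\psi'$, which makes the first-order stretches of the layers cancel as a martingale. Chaining makes this cancellation uniform over inputs, down to a resolution polynomial in $1/L$. Below that resolution only $O(N)$ of the $NL$ slopes can change appreciably, and we take a union bound over those changes. Chaining with control of activation patterns is also used in [6], and sparse diagonal perturbations of Jacobians are used in [11].

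### 3.2 Limiting Spectra and Optimality

Fix $\tau$ and use (1). Then $T-1=2\varepsilon\psi'(g)+O(\varepsilon^2)$. By (2), $\rho_L$ converges to the smooth law with $\sigma_0^2=4\tau^2\,\mathbb E\psi'(g)^2$. Every smooth law is therefore attained with bounded distortion.

The dependence on $\tau$ is optimal up to the constant. For the leaky ReLU, $\sigma_0=2\tau$, and $\rho_L$ is the limiting law of the squared singular values at a fixed input [4]. Hence $\rho_L$ is supported in $[K_\infty^{-2},K_\infty^2]$. The lower edge of the smooth law, computed in [3], is at most $\exp(-\tfrac12\sigma_0(\sigma_0+\sqrt{\sigma_0^2+4}))$. Consequently
$$
\tau+\tau^2\le\liminf_{L\to\infty}\log K_\infty\le\limsup_{L\to\infty}\log K_\infty\le C(\tau+\tau^2).
$$

## 4 A LOWER BOUND FOR ALL OTHER CLASSES

### 4.1 Rare Slopes Force Polynomial Distortion

Other limits in (2) arise when a small fraction of the neurons have slopes far from one. The next theorem shows that some inputs exploit these neurons. It assumes no symmetry of $\phi$ and no regularity beyond the Lipschitz condition.

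**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds for every $a\in(0,1]$ and $L\ge L_0(a)$. If a critical network satisfies*
$$
\mathbb P\big(|\log\sqrt T|>a\big)>L^{-1.01},
$$
*then $\mathbb P(\mathcal K\le L^{c_0a})\to0$ as $N\to\infty$.*

The proof follows about $L^{N/4}$ nearby inputs and reveals the neurons one at a time. It reweights the inputs in favor of those for which a rare slope acts strongly on a chosen tangent plane. Small distortion would keep the inputs separated, so these events would be nearly disjoint. That forces the reweighting to find a large stretch. Controlling a partition function through the overlap of two samples is an idea from the theory of directed polymers [12].

### 4.2 Uniqueness of the Smooth Class

**Corollary.** *Consider critical networks with $L\to\infty$, $L\operatorname{Var}T\to\sigma_0^2$ and $K_\infty=L^{o(1)}$. Then $\rho_L$ converges, weakly and in all moments, to the law with S-transform $e^{-\sigma_0^2z}$.*

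*Proof.* The first layer gives $T\le K_\infty^2$. Fix $a\in(0,1]$ and $k\ge3$. For large $L$, Theorem 2 gives
$$
L\,\mathbb E|T-1|^k\le(e^{2a}-1)^{k-2}L\operatorname{Var}T+K_\infty^{2k}L^{-0.01}.
$$
Let $L\to\infty$ and then $a\to0$. Thus $\nu_k=0$ for $k\ge3$, and (2) applies. ∎

### 4.3 Sharpness of the Threshold

**Theorem 3.** *Let $\psi(0)=0$ and $\psi'(h)=\operatorname{sign}(h)\mathbf 1\{1\le|h|\le1+1/L\}$. Take $\phi(h)=h+\varepsilon\psi(h)$ with the critical values (1). There are absolute constants $\varepsilon_0,L_0$ such that, for $0<\varepsilon\le\varepsilon_0$, $L\ge L_0$ and all $N$,*
$$
\mathbb P(\mathcal K\le CL^{C\varepsilon})\ge1-Ce^{-N}.
$$

For fixed $\varepsilon$, these networks have the limit (2) with
$$
\nu_k=(2\pi e)^{-1/2}\big[(\varepsilon^2+2\varepsilon)^k+(\varepsilon^2-2\varepsilon)^k\big].
$$
Since $\nu_3>0$, the limit is outside the smooth class. Theorem 2 with $a=\varepsilon/2$ and Theorem 3 give $L^{c\varepsilon}\le K_\infty\le L^{C\varepsilon}$ for large $L$. So the exponent in Theorem 2 has the right order in $a$, and $L^{o(1)}$ in the corollary cannot be replaced by any fixed power of $L$.

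## 5 DISCUSSION

At a single input, deep orthogonal networks have many limiting spectra. When all inputs are considered, the smooth class can be realized with constant distortion, while wide networks with convergent spectral variance and any other limit cannot have subpolynomial distortion. For global isometry, this settles the search for further classes proposed in [3].

Membership in the smooth class is not sufficient. Erf networks belong to it but have infinite distortion, because erf saturates. Our examples avoid this by letting the activation depend on depth. The lower bound uses large inputs and intermediate layers, and it takes $N\to\infty$ first. We do not know whether it persists for the end-to-end map alone, or for inputs restricted to the fixed-point sphere.

---

# Supplementary Material

## S1 An estimate for one layer

Theorems 1 and 3 are vacuous for $N<5$ if $C$ is large, so assume $N\ge5$. Let $o_i$ be $\sqrt N$ times row $i$ of a Haar matrix, and let $(o,\gamma)$ be a copy of $(o_i,\gamma_i)$. For nonnegative functions $f_i$,
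$$
\mathbb E\prod_if_i(o_i,\gamma_i)\le\prod_i\big(\mathbb Ef_i(o,\gamma)^2\big)^{1/2}.\tag{S1}
$$
On $SO(N)$ and without the $\gamma_i$, this is [13, Proposition 11] for the partition into singletons. Conditioning on the determinant and on the $\gamma_i$, and then applying Jensen's inequality, gives (S1).

Let $Q=1+\gamma^2+|V^To|^2$, where $V\in\mathbb R^{N\times2}$ has Frobenius norm at most one. For every linear form $h$ in $(o,\gamma)$ and every interval $I\subset[1/2,3]$,
$$
\mathbb Ee^{Q/4}\le C,\qquad \mathbb E\big[\mathbf 1\{|h|\in I\}e^{Q/8}\big]\le C|I|.\tag{S2}
$$
Indeed, a three-dimensional projection of $o$ has density proportional to $(1-|z|^2/N)^{(N-5)/2}$ on $|z|^2<N$. This is at most $C$ times the Gaussian density, so we may take $o$ Gaussian. The first bound is then immediate. For the second, write $h=rg$ and split off the component $g$ of $(o,\gamma)$. We have $Q\le2g^2+2Q'$, with $Q'$ independent of $g$ and $\mathbb Ee^{Q'/4}\le C$. What remains is at most $C\int_Ir^{-1}e^{-s^2/4r^2}ds\le C|I|$.

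**Lemma 1.** *Let $\lambda>0$, and let $k_i,a_i$ be functions of $(o,\gamma)$ with $|k_i|\le a_iQ$ and $0\le a_i\le1/(32\lambda)$. Then*
$$
\log\mathbb E\exp\Big(\lambda\sum_ik_i(o_i,\gamma_i)\Big)\le\sum_i\Big(\lambda\,\mathbb Ek_i+C\lambda^2\,\mathbb E[a_i^2e^{Q/8}]\Big).
$$

*Proof.* Apply (S1), the bound $e^{2\lambda k_i}\le1+2\lambda k_i+2\lambda^2a_i^2Q^2e^{Q/16}$, and $Q^2\le Ce^{Q/16}$. ∎

We apply the lemma conditionally on the earlier layers. Suppose layer $l$ produces a factor $R_l>0$ with $R_l^2\le\exp(N^{-1}\sum_ik_i)$, and the bound in Lemma 1 is at most a deterministic $B_l\ge0$. The maximal inequality for nonnegative supermartingales gives
$$
\mathbb P\Big(\max_{l\le L}R_1\cdots R_l>y\Big)\le e^{\sum_lB_l}\,y^{-2\lambda N}.\tag{S3}
$$

## S2 Uniform control of trajectories and slopes

We treat two cases together. The *smooth case* is that of a $C^2$ function $\psi$ in Theorem 1, with $\tau\le1$. The *bump case* is that of Theorem 3. Take $L$ large and $\varepsilon_0$ small. In both cases,
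$$
1-1/L\le\sigma_w^2\le1,\qquad\sigma_b^2\le1/L,\qquad|\varepsilon\psi(h)|\le|h|/\sqrt L.
$$
Define $G(h)=\varepsilon|\psi'(h)|+\varepsilon|\psi(h)-h\psi'(h)|+L^{-1/2}$. In the smooth case, integrating the bound on $\psi''$ gives $|\psi'|\le1$ and $|\psi-h\psi'|\le1$, so $G\le3L^{-1/2}$. In the bump case, $G\le3\varepsilon|\psi'|+2L^{-1/2}$. Thus $\sup G$ is as small as we wish. By (S2), for every linear form $h$,
$$
\mathbb E[G(h)^2e^{Q/8}]\le C/L.\tag{S4}
$$

To make the input space bounded, we use homogeneous coordinates. For $X=(x,t)$ with $t>0$, put $X^l=(x^l,t)$, where in Secs. S2–S4 we write $x^l=(t/\sqrt N)F^l(\sqrt Nx/t)$. With $\Psi(z,t)=t\psi(z/t)$, the recursion becomes
$$
z_i^l=\sigma_w\langle o_i^l,x^{l-1}\rangle+t\sigma_b\gamma_i^l,\qquad Z_i^l=(z_i^l,t),\qquad x_i^l=N^{-1/2}\big(z_i^l+\varepsilon\Psi(Z_i^l)\big).
$$
The pre-activation is $z_i^l/t$. Write $m(X)$ for the array of slopes $m_i^l(X)=\psi'(z_i^l/t)$.

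Every input is represented in the hemisphere $H=\{|X|=1,\ t>0\}$. For $j\ge0$, choose a $2^{-j}$-net $\mathcal N_j\subset H$ with at most $4^{(j+2)N}$ points, and let $\pi_jX$ be a nearest net point. Call a pair $(\pi_jX,\pi_{j-1}X)$ a *link of level $j$*. There are at most $16^{(j+2)N}$ such links, each of length at most $3\cdot2^{-j}$.

**Lemma 2.** *With probability at least $1-e^{-N}$, for all $X\in H$, $j\ge0$ and $l\le L$,*
$$
|X^l-(\pi_jX)^l|\le C2^{-j/2},\qquad|X^l|\ge c.
$$

*Proof.* Consider one layer acting on two points $X,Y$, scaled so that $X-Y=(u,s)$ is a unit vector. Put
$$
\xi=\langle o,u\rangle,\qquad\zeta=\sigma_w\xi+s\sigma_b\gamma,\qquad r=\Psi(Z(X))-\Psi(Z(Y)).
$$
Since $\sum_i\xi_i^2=N|u|^2$, the distance is multiplied by $R$, where
$$
R^2=1+\frac1N\sum_ik_i,\qquad k=(\zeta+\varepsilon r)^2-\xi^2.
$$
The gradient of $\Psi$ is $(\psi',\psi-h\psi')$. Hence $|\varepsilon r|\le\bar G(|\zeta|+|s|)$, where $\bar G$ averages $G$ over the pre-activations of the points on the segment from $Y$ to $X$. It follows that $|k|\le C\bar GQ$ with $Q=1+\gamma^2+\xi^2$. By Jensen's inequality, $\bar G$ satisfies (S4).

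Under $(o,\gamma)\mapsto-(o,\gamma)$, the variable $\zeta$ is odd and $r$ is even. So $\mathbb E\zeta r=0$ and $|\mathbb Ek|\le C/L$. Lemma 1 with $\lambda=5$ and (S3) give, for fixed $X\ne Y$,
$$
\mathbb P\Big(\max_l|X^l-Y^l|>Cy|X-Y|\Big)\le y^{-10N}.
$$
Take $y=C2^{j/2}$ and sum over all links of all levels. Summing along the chain $\pi_jX,\pi_{j+1}X,\dots$ and using continuity proves the first claim, with failure probability at most $e^{-N}/2$.

For the second claim, repeat the calculation with $Y=0$, $r=\Psi(Z(X))$ and $\bar G=L^{-1/2}$. The layer acts on $X$ by a rotation, a scaling, a shear and a diagonal matrix within $L^{-1/2}$ of the identity. Therefore
$$
\max(R,R^{-1})\le1+CL^{-1/2}\big(1+|\gamma^l|/\sqrt N\big).
$$
The inequality $-\log R^2\le1-R^2+(R-R^{-1})^2$ now gives
$$
-\log R^2\le\frac1N\sum_i\big(-k_i+C(1+\gamma_i^2)/L\big).
$$
These summands obey the same bounds as $k_i$. Thus $\mathbb P(\min_l|X^l|<c/y)\le y^{-10N}$ for fixed $X\in H$. A union bound with $y=C2^{j/4}$ over all the nets, combined with the first claim, yields $|X^l|\ge c2^{-j/4}-C2^{-j/2}$ for every $X\in H$ and every $j$. Fix $j$ large. ∎

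We next record two facts about slopes. Let $\Sigma\subset\mathbb R^2$ be the origin in the smooth case, and the four lines $z=\pm t$, $z=\pm(1+1/L)t$ in the bump case. For one layer acting on a fixed $X$,
$$
\mathbb P\big(\operatorname{dist}(Z,\Sigma)<\theta|X|\big)\le C\theta.\tag{S5}
$$
We may assume $\theta$ is small. If $|x|\ge|X|/2$, the bound holds because $z$ has density at most $C/|X|$. Otherwise $t\ge|X|/2$. The event is then empty in the smooth case, and (S2) applies in the bump case.

In the smooth case $|\psi''|\le(1+h^2)^{-1}$, so two slopes differ by at most the angle between $Z$ and $Z'$. Hence
$$
|\psi'(z/t)-\psi'(z'/t')|\le\pi|Z-Z'|/|Z|.\tag{S6}
$$

Put $j_*=\lceil7\log_2L\rceil$. For a large absolute constant $C_0$, let $\mathcal D$ be the set of $L\times N$ arrays with entries in $L^{-1}\mathbb Z\cap[-2,2]$, of which at most $C_0N$ are nonzero. Then $|\mathcal D|\le(4eL^2)^{C_0N}$ and $|\mathcal N_{j_*}|\le L^{CN}$.

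**Lemma 3.** *With probability at least $1-2e^{-N}$, the conclusion of Lemma 2 holds and every $X\in H$ satisfies*
$$
m(X)=m(\pi_{j_*}X)+d+e,\qquad d\in\mathcal D,\quad\|e\|_\infty\le1/L.
$$
*In the bump case $e=0$.*

*Proof.* For $Y\in\mathcal N_{j_*}$, call the neuron $(l,i)$ *exposed* if $\operatorname{dist}(Z_i^l(Y),\Sigma)<L^{-2}|Y^{l-1}|$. Let $U$ count the exposed neurons. By (S1) and (S5),
$$
\mathbb EL^{U/2}\le(1+C/L)^{NL/2}\le e^{CN}.
$$
So with probability at least $1-e^{-N}$, every $Y\in\mathcal N_{j_*}$ has $U\le CN$.

Now let $Y=\pi_{j_*}X$. In the notation of the previous proof, $|\varepsilon r|\le(|\zeta|+|s|)/2$. With Lemma 2, this gives
$$
\sum_{l,i}|Z_i^l(X)-Z_i^l(Y)|^2\le CN\sum_l|X^l-Y^l|^2\le CNL^{-6}.
$$
Hence all but $CN$ neurons satisfy $|Z_i^l(X)-Z_i^l(Y)|<L^{-3}|Y^{l-1}|/\pi$. If such a neuron is not exposed, its two slopes differ by less than $1/L$. In the smooth case this follows from (S6). In the bump case the slopes are equal, since the segment between the two points misses $\Sigma$. Obtain $d$ by rounding $m(X)-m(Y)$ toward zero to multiples of $1/L$. ∎

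## S3 Proof of Theorem 1

For an array $m$, define
$$
P^l[m]=(I+\varepsilon\operatorname{diag}m^l)O^l\cdots(I+\varepsilon\operatorname{diag}m^1)O^1.
$$
The Jacobian at the input represented by $X$ is $\sigma_w^lP^l[m(X)]$, and $P^l[0]$ is orthogonal. Call $m$ *admissible* if $m_i^l=f^l(o_i^l,\gamma_i^l)$, where $f^l$ is odd, bounded by one, and determined by the earlier layers. For fixed $X$, the array $m(X)$ is admissible.

**Lemma 4.** *Fix $\lambda,A\ge1$, and consider the smooth case with $L\ge L_0(\lambda)$. Let $L^{-1/4}\le\eta\le1$ and $d\in\mathcal D$. Let $m,n$ be admissible, with functions that always satisfy $\|f^l-\tilde f^l\|_{L^4(o,\gamma)}\le A\eta$. Then for $y\ge1$,*
$$
\mathbb P\Big(\max_l\|P^l[n+d]-P^l[m]\|>C(\lambda,A)\,\tau\eta y\Big)\le y^{-2\lambda N}.
$$

*Proof.* Fix a unit vector $v$. Set $v^l=P^l[m]v$ and $w^l=(P^l[n+d]v-v^l)/(\tau\eta)$. A layer rotates both vectors and then multiplies their $i$th pair of coordinates by $I+M_i$, where
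$$
M_i=\begin{pmatrix}\varepsilon m_i&0\\[2pt] \dfrac{n_i+d_i-m_i}{\eta\sqrt L}&\varepsilon(n_i+d_i)\end{pmatrix},\qquad\|M_i\|\le\frac{3+|n_i+d_i-m_i|/\eta}{\sqrt L}\le7L^{-1/4}.
$$
Let $V$ be the matrix $(v^{l-1},w^{l-1})$ divided by its Frobenius norm, and put $U_i=V^To_i$. The layer multiplies the squared Frobenius norm by $1+N^{-1}\sum_ik_i$, where
$$
k_i=2\langle U_i,M_iU_i\rangle+|M_iU_i|^2.
$$
Apply Lemma 1 with $a_i=3\|M_i\|$.

If $d_i=0$, then $M_i$ is odd, so the first term of $k_i$ has mean zero. Also $\|a_i\|_{L^4}\le3(3+A)/\sqrt L$. By Cauchy–Schwarz and (S2), this neuron contributes at most $C(\lambda,A)/L$ to the bound. Each of the at most $C_0N$ remaining neurons contributes at most $C$.

Thus (S3) applies with $\sum_lB_l\le C(\lambda,A)N$. A union bound over a $1/2$-net of at most $5^N$ vectors $v$ completes the proof. ∎

Assume first that $\tau\le1$ and $L$ is large. We apply Lemma 4 in three ways, with $\lambda$ a sufficiently large absolute constant.

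*Coarsest scale.* For $X\in\mathcal N_0$, take $m=m(X)$, $n=d=0$, $\eta=1$ and $y=2$. This gives $\|P^l[m(X)]-P^l[0]\|\le C\tau$.

*Intermediate scales.* Let $(X,Y)$ be a link of level $j\le j_*$. Take $d=0$ and $m=m(X)$. Put $n^l=m^l(Y)$ if $|X^{l-1}-Y^{l-1}|\le C_12^{-j/2}|X^{l-1}|$, and $n^l=m^l(X)$ otherwise. Then $n$ is admissible. For $C_1$ large, $n=m(Y)$ on the event of Lemma 2.

By (S5) and (S6) with $\theta=2^{-j/4}$,
$$
\mathbb E|f^l-\tilde f^l|\le C\theta+C2^{-j/2}/\theta\le C2^{-j/4}.
$$
Hence $\|f^l-\tilde f^l\|_{L^4}\le C2^{-j/16}$. Take $\eta=2^{-j/32}$, which is at least $L^{-1/4}$, and $y=2^{(j+2)/64}$. The difference of the two products is at most $C\tau2^{-j/64}$. The total failure probability is at most $\sum_j16^{(j+2)N}2^{-\lambda(j+2)N/32}\le e^{-N}$.

*Finest scale.* For each of the at most $L^{CN}$ pairs $(Y,d)\in\mathcal N_{j_*}\times\mathcal D$, take $m=n=m(Y)$, $\eta=L^{-1/4}$ and $y=L^{1/8}$. The difference is at most $C\tau L^{-1/8}$.

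With probability at least $1-Ce^{-N}$, all these bounds and Lemma 3 hold. For $X\in H$, write $P^l=P^l[m(X)]$ and $\tilde P^l=P^l[m(\pi_{j_*}X)+d]$, with $d$ from Lemma 3. Summing over the scales gives $\|\tilde P^l-P^l[0]\|\le C\tau$. This is at most $1/2$ when $\tau\le\tau_0$, a small absolute constant.

It remains to restore the error $e$. We have
$$
(\tilde P^l)^{-1}P^l=\big(I+\varepsilon(\tilde P^l)^{-1}\operatorname{diag}(e^l)O^l\tilde P^{l-1}\big)(\tilde P^{l-1})^{-1}P^{l-1}.
$$
Each perturbation of the identity has norm at most $3\varepsilon/L$, so $\|(\tilde P^l)^{-1}P^l-I\|\le\exp(3\varepsilon)-1\le C\tau$. Also $\sigma_w^l\ge\exp(-\tau^2)$. After decreasing $\tau_0$, all singular values of all Jacobians lie in $[\exp(-C\tau),\exp(C\tau)]$. Each $F^l$ is a diffeomorphism of $\mathbb R^N$, so $\log\mathcal K\le C\tau$.

For the remaining parameters, we always have $\log\mathcal K\le C\varepsilon L$. This proves the theorem when $L$ is bounded or $\varepsilon>\tau_0$. If $\varepsilon\le\tau_0<\tau$, split the network into at most $1+2\tau^2/\tau_0^2$ blocks of depth at most $\tau_0^2/\varepsilon^2$. Multiply their distortions and add their failure probabilities.

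Finally, take $\psi(h)=\sqrt{1+h^2}-1$ and $\sigma_b=0$. As $s\to\infty$, the maps $F^l(sx)/s$ converge to the leaky ReLU network with the same weights, which inherits the bounds. ∎

## S4 Proof of Theorem 3

Fix $Y\in\mathcal N_{j_*}$, $d\in\mathcal D$ and a unit vector $v$. Put $n=m(Y)+d$ and $v^l=P^l[n]v$. In layer $l$, let $\xi_i=\langle o_i,v^{l-1}\rangle/|v^{l-1}|$. By Jensen's inequality, the ratio $R=|v^l|/|v^{l-1}|$ satisfies
$$
R^{\pm2}\le1+\frac1N\sum_i\big((1+\varepsilon n_i)^{\pm2}-1\big)\xi_i^2.
$$
Apply Lemma 1 with $a_i=C\varepsilon|n_i|$ and $\lambda=c/\varepsilon$. By (S2), a neuron with $d_i=0$ contributes at most $C/L$. Every other neuron contributes at most $C$. Therefore
$$
\mathbb P\Big(\max_l|v^l|^{\pm1}>y\Big)\le e^{CN}y^{-2cN/\varepsilon}.
$$
Take a union bound over $Y$, $d$ and a $1/L$-net of vectors $v$. There are at most $L^{CN}$ choices, so $y=L^{C\varepsilon}$ suffices. For $\varepsilon_0$ small, $y\le L^{1/4}$.

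All the matrices $P^l[n]$ then have norm at most $2y$ and smallest singular value at least $1/y-2y/L\ge1/(2y)$. By Lemma 3 they include every Jacobian, up to the factor $\sigma_w^l\in[c,1]$. Each $F^l$ is a piecewise affine homeomorphism, so $\mathcal K\le Cy$. ∎

## S5 Proof of Theorem 2

Put $K=L^{c_0a}$. Suppose that $\mathbb P(\mathcal K\le K)$ stays bounded away from zero along a sequence $N\to\infty$. Limits and the phrase "with high probability" refer to this sequence, with $L$ fixed. Write $A\lesssim B$ for $A\le(K\log L)^CB$. We choose $c_0$ small and $L_0(a)$ large, so that $K\ge2$ and each of the finitely many such factors below is at most $L^{0.01}$.

Replacing $\phi(h)$ by $\sigma_w\phi(\sqrt{q^*}h)/\sqrt{q^*}$ conjugates the network by a dilation, so assume $\sigma_w=q^*=1$. The first layer shows that $\phi$ is $K$-bi-Lipschitz. By Haar invariance we may change its sign, so assume $K^{-1}\le\phi'\le K$. Put $u=\log\phi'$ and $\varrho^2=\mathbb E\phi(g)^2=1-\sigma_b^2$. At a fixed nonzero input every pre-activation has a density, so the chain rule holds almost surely.

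We use the following classical approximation [14]. Take one or two rows of a Haar matrix, scale them by the square root of the dimension, and project them onto a subspace of bounded dimension. The projections converge in total variation to independent standard Gaussian vectors, and each of their moments is bounded. This also applies given $j\le N/2$ rows, within their orthogonal complement. In particular, the layer averages below have the corresponding Gaussian means up to $o(1)$, and variance $o(1)$.

### S5.1 The slope is close to one on most of a long interval

Put $\Lambda=2\sqrt{\log L}$. We claim that
$$
\int_{-2\Lambda}^{2\Lambda}(\phi'-1)^2\lesssim1/L.\tag{S7}
$$
An input of norm $\varrho\sqrt N$ has $|x^l|/\sqrt N\to\varrho\le1$ in probability. For an input of norm $4K\Lambda\sqrt N$, the ratio $|x^l|/\sqrt N$ also has a deterministic limit. Comparing the two inputs on $\{\mathcal K\le K\}$ places that limit in $[2\Lambda,5K^2\Lambda]$. So the limiting pre-activation standard deviations $r_1,\dots,r_{L+1}$ of the second input lie in $[2\Lambda,6K^2\Lambda]$. They satisfy
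$$
r_{l+1}=\big(\mathbb E\phi(r_lg)^2+\sigma_b^2\big)^{1/2}\ge\mathbb E[g\phi(r_lg)]=r_l\,\mathbb Ee^{u(r_lg)}.
$$
Moreover, $N^{-1}\log|\det J^L|\to\sum_l\mathbb Eu(r_lg)$, and this limit must be at least $-\log K$. Hence
$$
\sum_{l=1}^L\Big(\log\mathbb Ee^{u(r_lg)}-\mathbb Eu(r_lg)\Big)\le5\log K.
$$

Let $\Theta(y)=e^y-1-y\ge0$. Each summand equals $\log(1+\mathbb E\Theta(u-\mathbb Eu))$, and $\Theta(y)\ge y^2/(2K^2)$ for $|y|\le2\log K$. So $\operatorname{Var}u(r_lg)\lesssim1/L$ for some $l$. The density of $r_lg$ is $\gtrsim1$ on $[-2\Lambda,2\Lambda]$. This proves (S7) with $1$ replaced by a constant $s_0\in[K^{-1},K]$.

It follows that $\mathbb E(\phi'(g)-s_0)^2\lesssim1/L$. Since $\mathbb E\phi'(g)^2=1$, we get $|s_0-1|\lesssim L^{-1/2}$, which proves (S7). Together with the Gaussian tail bound, (S7) gives
$$
\mathbb E\big[(1+h^4)(\phi'(h)-1)^2\big]\lesssim1/L\qquad\text{for }h\sim\mathcal N(0,q),\ \tfrac12\le q\le2.\tag{S8}
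$$

### S5.2 The radial direction has small drift

In this subsection, functions are evaluated at $g$ and norms are in Gaussian $L^2$. We claim that
$$
\kappa:=\mathbb E[\phi'^2(g^2-1)]\quad\text{satisfies}\quad|\kappa|\lesssim1/L.\tag{S9}
$$
Bessel's inequality gives $\mathbb E\phi^2\ge(\mathbb E\phi)^2+(\mathbb E\phi')^2$. Hence $\sigma_b^2+(\mathbb E\phi)^2\le\operatorname{Var}\phi'\lesssim1/L$. By the Poincaré inequality and (S8), both $\|\phi-g\|^2$ and $\|g\phi'-g\|^2$ are $\lesssim1/L$.

Put $\omega=\mathbb E[g\phi'\phi]$ and $\delta=1+\kappa-\omega^2$. Projecting $g\phi'$ onto $\phi$ shows that
$$
0\le\delta\le\|g\phi'-\phi\|^2+\omega^2\sigma_b^2/\varrho^2\lesssim1/L.
$$

Take $|x|=\varrho\sqrt N$ and $v^l=J^l(x)x$. Let $c_l$ and $d_l$ be the limits of $\langle x^l,v^l\rangle/N$ and $|v^l|^2/N$. Both equal $\varrho^2$ at $l=0$. Gaussian regression gives $c_{l+1}=\omega c_l$ and $d_{l+1}=d_l+\kappa c_l^2$. Therefore
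$$
d_L/\varrho^2=\sigma_b^2+\varrho^2\Big(\omega^{2L}+\delta\sum_{l<L}\omega^{2l}\Big),
$$
and this number must lie in $[K^{-2},K^2]$.

If $\omega^2\ge1$, the upper bound gives $\omega^2-1\lesssim1/L$. If $\omega^2<1$, the right side is $\lesssim1/(L(1-\omega^2))$, so the lower bound gives $1-\omega^2\lesssim1/L$. This proves (S9).

### S5.3 A score that measures stretching

Choose $f=u$ or $f=(1-\phi'^2)/2$ so that
$$
A=\{|h|\le\Lambda:f(h)>a/3\}\quad\text{has}\quad p:=\mathbb P(g\in A)\ge L^{-1.01}/4.
$$
This is possible by the hypothesis, because $\mathbb P(|g|>\Lambda)\le L^{-2}$ and $(1-e^{-2a})/2>a/3$. Set $b=a\log L/300\ge4$ and $\beta=60/a\le\log L$, so that $\beta b=\frac15\log L$. For $h\in\mathbb R$ and $w\in\mathbb R^2$, define the *score*
$$
s=\min\big(f(h)|w|^2,\ b\big).
$$

Suppose $(h,w)$ is a centered Gaussian vector with $|\operatorname{Var}h-1|\le CKL^{-1/2}$ and $\mathbb E|w|^2\le4$. We claim that
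$$
\mathbb Es\ge-M/L\qquad\text{for some }1\le M\lesssim1.\tag{S10}
$$
Indeed, $|f|\lesssim|\phi'-1|$, and $f$ differs from $\pm(\phi'^2-1)/2$ by $\lesssim(\phi'-1)^2$. Criticality, (S8) and (S9) therefore give $|\mathbb Ef(g)g^k|\lesssim1/L$ for $k=0,2$. By Cauchy–Schwarz applied to the likelihood ratio, replacing $g$ by $h$ changes these expectations by at most $C|\operatorname{Var}h-1|\,\|f(g)\|_{L^2}\lesssim1/L$. Since $\mathbb E[|w|^2\mid h]$ is a combination of $1$ and $h^2$ with bounded coefficients, $|\mathbb Ef(h)|w|^2|\lesssim1/L$. The truncation costs at most $\mathbb Ef(h)^2|w|^4\lesssim1/L$, by (S8). This proves (S10).

Fix $x_0$ of norm $\varrho\sqrt N$. Let $\mathcal X$ be a maximal $L^{-3/4}\sqrt N$-separated subset of the ball of radius $L^{-1/2}\sqrt N$ about $x_0$. Comparing volumes gives $|\mathcal X|\ge L^{N/4}$.

Fix a two-dimensional subspace $E$. For $x\in\mathcal X$, let the columns of $V^l(x)$ be an orthonormal basis of $J^l(x)E$. Give neuron $(l,i)$ the score computed from $h_i^l(x)$ and $w_i^l(x)=V^{l-1}(x)^To_i^l$.

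Layer $l$ multiplies areas in this plane by $\det(W^TD^2W)^{1/2}$, where $W=O^lV^{l-1}(x)$ and $D=\operatorname{diag}\phi'(h^l)$. We have
$$
\frac1N\sum_iu(h_i)|w_i|^2\le\frac12\log\det(W^TD^2W)\le\frac1N\sum_i\frac{\phi'(h_i)^2-1}2|w_i|^2.
$$
For the left inequality, diagonalize $W^TD^2W$ and apply Jensen's inequality to each column. The right inequality follows from $\log y\le y-1$.

Let $\mathcal E_l$ be the event that $F^1,\dots,F^l$ are $K$-bi-Lipschitz. Let $U(x)$ be the sum of the scores revealed so far. On $\mathcal E_l$, the last display gives $U(x)\le2N\log K$ at the end of layer $l$, for either choice of $f$. Define
$$
\Phi=\log\Big(\frac1{|\mathcal X|}\sum_{x\in\mathcal X}e^{\beta U(x)}\Big),\qquad\mu(x)=\frac{e^{\beta U(x)-\Phi}}{|\mathcal X|},
$$
and let $\Phi_l$ be the value of $\Phi$ after layer $l$. Then $\Phi_0=0$, and $\Phi_L\le2\beta N\log K\le CN\log L$ on $\mathcal E_L$.

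### S5.4 Every layer increases $\Phi$

Condition on layers $1,\dots,l-1$. Suppose that $\mathcal E_{l-1}$ holds, that $\Phi_{l-1}\ge0$, and that $|x_0^{l-1}|/\sqrt N$ is within $L^{-1/2}$ of $\varrho$. We prove that, with high probability and uniformly over such pasts,
$$
\Phi_l-\Phi_{l-1}\ge NL^{-0.96}.\tag{S11}
$$
The condition on $x_0^{l-1}$ holds with high probability. Induction then gives $\Phi_L\ge NL^{0.04}$ on $\mathcal E_L$, outside an event of probability $o(1)$. This contradicts the upper bound on $\Phi_L$, so (S11) suffices.

Reveal the first $n=\lfloor N/\log^2L\rfloor$ rows and their biases one at a time, and then reveal the rest together. Let $\Pi_j$ be the projection onto the orthogonal complement of the first $j$ rows.

**Step 1: the average score costs little.** With high probability,
$$
\frac{|\Pi_jx_0^{l-1}|^2}{N-j}=\frac{|x_0^{l-1}|^2}N+o(1)\qquad\text{uniformly in }j\le n.
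$$
This follows by representing a uniform unit vector as a normalized Gaussian vector. Every $x\in\mathcal X$ has $|x^{l-1}-x_0^{l-1}|\le KL^{-1/2}\sqrt N$. So the Gaussian approximation to the next row satisfies the hypotheses of (S10) for all $x$.

Revealing a row changes $\Phi$ by
$$
\beta\bar s+\Delta,\qquad\bar s=\int s\,d\mu,\qquad\Delta=\log\Big(1+\int\Theta\big(\beta(s-\bar s)\big)\,d\mu\Big)\ge0,
$$
where $\mu$ is the measure before that row. The variable $\bar s$ has conditional mean at least $-M/L-o(1)$, and its conditional second moment is bounded independently of $N$. By Doob's inequality, with high probability,
$$
\Phi\ge\Phi_{l-1}-2\beta MN/L\qquad\text{throughout the first }n\text{ rows}.\tag{S12}
$$

By Jensen's inequality, the final group of rows changes $\Phi$ by at least $\beta\int\sum_{i>n}s_i\,d\mu$. For each $x$, the inner sum has conditional mean at least $-MN/L-o(N)$ and conditional variance $o(N^2)$, uniformly in $x$. Its $\mu$-average has the same two properties. Thus, with high probability,
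$$
\Phi_l-\Phi_{l-1}\ge\sum_{i\le n}\Delta_i-4\beta MN/L.\tag{S13}
$$
By (S12), during the first $n$ rows no weight $\mu(x)$ grows by more than the factor
$$
\exp(\beta bn+2\beta MN/L)\le e^{N/\log L}.\tag{S14}
$$

**Step 2: most inputs can receive the maximal score.** Choose a unit vector $v(x)\in J^{l-1}(x)E$ orthogonal to $x^{l-1}$. Call $x$ *degenerate at step $j$* if $v(x)$ or $x^{l-1}/|x^{l-1}|$ has a projection of length greater than $1/4$ onto the span of the first $j$ rows.

Since $n/N$ is small, a fixed $x$ is degenerate at step $n$ with probability at most $e^{-cN}$. Degeneracy is monotone in $j$. By Markov's inequality and (S14), with high probability the degenerate inputs have $\mu$-mass $o(1)$ at every step.

For nondegenerate $x$, the vector $\Pi_jv(x)$ is at distance at least $1-\sqrt2/4>1/2$ from the line spanned by $\Pi_jx^{l-1}$. In the Gaussian approximation to the next row $o$, the variable $\langle o,v(x)\rangle$ therefore has conditional variance at least $1/4$ given $h(x)$. Also $\mathbb P(h(x)\in A)\in[p/2,2p]$, because the likelihood ratio of $h(x)$ to $g$ is close to one on $[-\Lambda,\Lambda]$.

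Call $x$ *successful* at this row if $h(x)\in A$ and $\langle o,v(x)\rangle^2\ge\frac1{100}\log L$. A successful input has score $b$. Let $\alpha$ be the $\mu$-mass of the successful inputs. Since $\mathbb P(|g|\ge2\sqrt y)\ge ce^{-3y}$, we obtain, given the previous rows,
$$
\mathbb E\alpha\ge c\,pL^{-0.03}.\tag{S15}
$$

**Step 3: two inputs rarely score highly together.** By (S14) and $\Phi_{l-1}\ge0$, every input has weight at most $(eK^{2\beta}L^{-1/4})^N$.

Fix $x$. Call $y\in\mathcal X$ *near $x$* if $y^{l-1}$ is within $L^{-3/4}\sqrt N/(4K)$ of the span of $x^{l-1}$ and the revealed rows. On $\mathcal E_{l-1}$, the projections of these points onto that span are $L^{-3/4}\sqrt N/(2K)$-separated, and they lie in a ball of radius $KL^{-1/2}\sqrt N$. Their number is therefore at most $(1+4K^2L^{1/4})^{n+1}\le e^N$. Their total weight is at most $(e^2L^{120c_0-1/4})^N=o(1)$.

If $y$ is not near $x$, then in the Gaussian approximation $h(y)$ has conditional standard deviation at least $L^{-3/4}/(4K)$ given $h(x)$. Since $b\ge4$, the event $s(y)>b/4$ implies one of
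$$
|w(y)|^2>\log^2L,\qquad|h(y)|>2\Lambda,\qquad h(y)\in B:=\{|h|\le2\Lambda:f(h)>1/\log^2L\}.
$$
The first two events each have probability at most $L^{-4}$. By (S7), $B$ has Lebesgue measure $\lesssim1/L$. Hence
$$
\mathbb P\big(h(x)\in A,\ s(y)>b/4\big)\lesssim pL^{-1/4}.
$$
Let $\alpha'=\mu\{s>b/4\}$, so that $\alpha'\ge\alpha$. Integrating over $\mu\otimes\mu$ gives
$$
\mathbb E\alpha\alpha'\le pL^{-0.24}+o(1).\tag{S16}
$$

**Step 4: the gain exceeds the cost.** If $\alpha'\le L^{-0.1}$, then $\bar s\le b/4+b\alpha'\le b/2$. Also $\Theta(\beta b/2)\ge L^{0.1}/2$. It follows that
$$
\Delta\ge\Gamma:=\tfrac14L^{0.1}\alpha\,\mathbf 1\{\alpha'\le L^{-0.1}\},\qquad0\le\Gamma\le\tfrac14.
$$
By (S15) and (S16), with high probability the conditional mean at each of the $n$ rows satisfies
$$
\mathbb E\Gamma\ge\tfrac14L^{0.1}\big(\mathbb E\alpha-L^{0.1}\,\mathbb E\alpha\alpha'\big)\ge c\,pL^{0.07}\ge cL^{-0.94}.
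$$
The sum of the $\Gamma_i$ differs from the sum of their conditional means by a martingale with bounded increments, which is $o(N)$ with high probability. Hence $\sum_{i\le n}\Delta_i\ge NL^{-0.95}$. Since $4\beta M\le L^{0.01}$, inequality (S13) gives (S11). This completes the proof of Theorem 2. ∎
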